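# Nearly Linear Projections of Unknown Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

A random linear projection can be drawn without knowing the manifold on which the signals lie. Recovering the signals does require the manifold, and the measurements cannot reveal it, because a translation along the null space leaves them unchanged. We show that an arbitrarily small nonlinearity removes this obstruction. For every linear map $\Phi:\mathbb R^N\to\mathbb R^M$ with $M\ge K+1$ and every $\kappa>0$, we construct *one* map $F$, differing from $\Phi$ by a $\kappa$-Lipschitz map, such that *every* compact smooth $K$-dimensional submanifold $\mathcal M\subset\mathbb R^N$ is determined by the unlabeled set $F(\mathcal M)$. The recovery is Lipschitz stable in the Hausdorff distance, uniformly over all manifolds of bounded condition number, volume, and radius. Taking $\Phi=0$ gives a nonexpanding map into $\mathbb R^{K+1}$ that preserves the Hausdorff distance between any two sufficiently close manifolds to within a factor $1-\epsilon$.

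The same map determines almost every signal on every such manifold. In particular, $K+1$ fixed measurements suffice for Compressed Sensing (CS) of almost every $K$-sparse signal in a completely unknown dictionary. We prove that the number $K+1$ cannot be lowered, that our modulus of stability has the optimal order for this number of measurements, and that no continuously differentiable map with $M<N$ is Lipschitz stable.

**Keywords.** Manifolds, dimensionality reduction, blind Compressed Sensing, model identification, Hausdorff distance, Lipschitz maps.

**AMS Subject Classification.** 53A07, 57R40, 26A16, 60D05, 94A12.

## 1 Introduction

### 1.1 Concise models, and who must know them

A signal in $\mathbb R^N$ with only $K$ degrees of freedom can be described by far fewer than $N$ numbers. One of the main lessons of CS is that the device producing these numbers need not know what the degrees of freedom are. That knowledge is needed only by the decoder.

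The decoder must still obtain it somewhere. Unless the model is available in closed form, it is usually learned from uncompressed examples, which are exactly what a compressive device is meant to avoid collecting. This paper asks whether one fixed device can supply both the signals and their model. Given only the measurements of many signals from an unknown manifold, can we reconstruct the manifold in $\mathbb R^N$, and with it the signals?

### 1.2 Measuring low-dimensional models

We review three settings, which differ in what the decoder is given.

#### 1.2.1 Known models

Baraniuk and Wakin [3] proved that, for a fixed compact $K$-dimensional manifold $\mathcal M$, a random orthoprojector $\Phi:\mathbb R^N\to\mathbb R^M$ satisfies

$$(1-\epsilon)\sqrt{\frac MN}\le\frac{|\Phi x-\Phi y|}{|x-y|}\le(1+\epsilon)\sqrt{\frac MN}\qquad\text{for all distinct }x,y\in\mathcal M \tag{1}$$

with high probability. Here $M$ is of order $K/\epsilon^2$ times a logarithm of $N$, $1/\epsilon$, and the geometric parameters of $\mathcal M$. Later work removed the dependence on $N$ [8, 9, 10] and gave lower bounds [15].

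Without quantitative stability, $2K+1$ generic measurements separate all points of a fixed model [20], and $K+1$ separate almost all of them [1, 4]. Recent nonlinear versions appear in [2]. In all of these results the model is fixed before the map is drawn, and recovery means searching within that model.

#### 1.2.2 Unknown models and one linear operator

Intrinsic properties of $\mathcal M$, such as its dimension and geodesic distances, can be estimated from $\Phi\mathcal M$ [3, 14]. The manifold itself cannot. If $M<N$, we may move $\mathcal M$ along any smooth vector field with values in $\ker\Phi$ without changing its image.

For sparse models, Gleichman and Eldar [12] called the corresponding problem *blind* CS. They showed that it is ill-posed unless the unknown basis is restricted.

#### 1.2.3 Unknown models and many operators

The established remedy is to measure different signals with different operators [6]. The closest results to ours are the sensing theorems of Tachella, Chen, and Davies [21]; see also the survey [22]. They show that a fixed bounded model of dimension $K$ is identified by its images under $G$ generic linear operators when $M>K+N/G$, and that $M\ge N/G$ is necessary. A known symmetry group of the model can substitute for multiple operators. Either way, the null spaces must have trivial intersection, so at least $N/M$ different views are needed.

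### 1.3 Contributions: One measurement map for all manifolds

We show that one view is enough, with no symmetry assumption, if the map is allowed to be slightly nonlinear. Our main result (Theorem 3.1) is a stable embedding theorem in which the objects being embedded are the manifolds themselves. Where (1) compares two points of one manifold, our inequality compares any two members of an infinite-dimensional class of manifolds. The map depends on none of their geometric parameters except $K$, and $K+1$ measurements suffice at every accuracy.

We do not assume that $\Phi$ embeds the manifolds; they may even lie in its null space. When $\Phi$ does satisfy (1), a small perturbation retains that guarantee. The ability to recover the model then costs no additional measurements.

Theorem 3.2 extends identifiability to distributions on countable unions of manifolds, and thus covers linear, sparse, and manifold models together. Proposition 3.1 gives matching impossibility results. These results concern the information present in the measurements. We do not provide an efficient decoder.

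Several ingredients are borrowed. We discretize and take union bounds as in [3]. Our counting of points with nearby images adapts the method of local nondeterminism [5], as used in uniform dimension theorems for random fields [16, 18]. Lipschitz functions that exhibit every admissible slope near every point are known from nonsmooth analysis [7]. We need a quantitative version that holds on every line segment, and we build it with a standard logarithmic cutoff.

Section 2 collects the geometric facts we use. Section 3 contains the results and their proofs, with four lemmata deferred to the appendices. Section 4 gives consequences for CS and manifold learning.

## 2 Preliminaries

### 2.1 Notation

Throughout, $1\le K<N$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\operatorname{Lip}$ for the Lipschitz constant, and $B(x,t)$ for a closed ball. The Hausdorff distance between nonempty compact sets is

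$$d_H(X,Y)=\max\Big\{\max_{x\in X}\operatorname{dist}(x,Y),\ \max_{y\in Y}\operatorname{dist}(y,X)\Big\}.$$

Submanifolds are embedded and have no boundary, and they need not be connected. The tangent space at $x$, viewed as a linear subspace, is $\mathrm{Tan}_x$. The positive constants $c$ and $C$ depend only on $K$ and on an accuracy parameter $\epsilon$, and may change from line to line.

### 2.2 Condition number

**Definition 2.1** [11, 19] *The* reach *of a compact submanifold $\mathcal M$ is the largest $\tau$ such that every point at distance less than $\tau$ from $\mathcal M$ has a unique nearest point in $\mathcal M$. Its reciprocal is the* condition number. *We denote by $\mathcal C(\tau,V,R)$ the class of nonempty compact smooth $K$-dimensional submanifolds of $\mathbb R^N$ that lie in $B(0,R)$ and have condition number at most $1/\tau$ and volume at most $V$.*

**Lemma 2.1** *Let $\mathcal M\in\mathcal C(\tau,V,R)$.*

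1. [11, Theorem 4.18] *For $x,y\in\mathcal M$, we have $\operatorname{dist}(y,x+\mathrm{Tan}_x)\le|x-y|^2/(2\tau)$.*
2. [19, Proposition 6.1] *Every unit speed geodesic $\gamma$ of $\mathcal M$ satisfies $|\gamma''|\le1/\tau$.*
3. [19, Lemmata 5.2 and 5.3] *For $t\le\tau/2$, the manifold is covered by at most $CVt^{-K}$ balls of radius $t$ centered in $\mathcal M$.*

### 2.3 Regular sets

Most of the proof uses only the following consequences of Lemma 2.1.

**Definition 2.2** *A compact set $X\subset B(0,H)$ is* $H$-regular *if the following two conditions hold.*

1. *Through each $x\in X$ there is an affine $K$-plane that passes within $H|x-y|^2$ of every $y\in X$.*
2. *For each $t\le1/H$, the set $X$ is covered by at most $Ht^{-K}$ balls of radius $t$ centered in $X$.*

Members of $\mathcal C(\tau,V,R)$ are $H$-regular whenever $H\ge C(1/\tau+V+R)$. By Taylor's theorem, every $C^2$ submanifold of dimension at most $K$ is a countable union of compact sets, each $H$-regular for some $H$.

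## 3 Main Results

### 3.1 Theory

Our first result says that a single perturbation of $\Phi$ keeps all manifolds apart.

**Theorem 3.1** *Let $\Phi$ be any $M\times N$ matrix with $M\ge K+1$. Fix $\kappa>0$ and $0<\epsilon<1$. There is a map $F:\mathbb R^N\to\mathbb R^M$ with $\operatorname{Lip}(F-\Phi)\le\kappa$ such that, for all $\tau,V,R>0$ and all $\mathcal M,\mathcal M'\in\mathcal C(\tau,V,R)$,*

$$d_H\big(F(\mathcal M),F(\mathcal M')\big)\ \ge\ \kappa\,\omega\big(\min\{d_H(\mathcal M,\mathcal M'),\,r_0\}\big), \tag{2}$$

*where $\omega(0)=0$ and*

$$\omega(r)=r\,\min\left\{1-\epsilon,\ c\sqrt{\frac{\log(1/r)}{N}}\right\},\qquad r_0=\left(N+\frac{\|\Phi\|}{\kappa}+\frac1\tau+V+R\right)^{-C}.$$

*In particular, distinct compact smooth $K$-dimensional submanifolds of $\mathbb R^N$ have distinct images.*

**Proof:** See Section 3.2.

Since $\omega(r)\ge cr/\sqrt N$ for $r\le r_0$, the manifold is a Lipschitz function of its image. The choice $\Phi=0$, $\kappa=1$ immediately gives an analogue of (1) for pairs of manifolds.

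**Corollary 3.1** *There is a $1$-Lipschitz map $F:\mathbb R^N\to\mathbb R^{K+1}$ such that*

$$1-\epsilon\ \le\ \frac{d_H(F(\mathcal M),F(\mathcal M'))}{d_H(\mathcal M,\mathcal M')}\ \le\ 1$$

*whenever $\mathcal M,\mathcal M'\in\mathcal C(\tau,V,R)$ and $0<d_H(\mathcal M,\mathcal M')\le\min\{r_0,e^{-CN}\}$.*

Our second result concerns individual signals and more general models. Let $\mathcal P_K$ be the class of countable mixtures of probability distributions, each having a density on some $C^2$ submanifold of $\mathbb R^N$ of dimension between $1$ and $K$.

**Theorem 3.2** *The map in Theorem 3.1 can be chosen to have the following properties as well.*

1. *Let $X$ and $X'$ be any $C^2$ submanifolds of dimensions between $1$ and $K$. For almost every $x'\in X'$, no $x\in X\setminus\{x'\}$ satisfies $F(x)=F(x')$.*
2. *Distinct members of $\mathcal P_K$ induce distinct distributions of $F(x)$. Under each of them, $x$ is almost surely a function of $F(x)$.*

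**Proof:** See Section 3.3.

Finally, we show that the main features of Theorem 3.1 are necessary.

**Proposition 3.1** *Let $F:\mathbb R^N\to\mathbb R^M$, and let $\Phi$ be an $M\times N$ matrix.*

1. *(Number of measurements) Suppose that $M\le K$ and that $\operatorname{Lip}(F-\Phi)$ is less than the $M$-th singular value of $\Phi$. Then two distinct compact smooth $K$-dimensional submanifolds have the same image.*
2. *(Modulus) Suppose that $K+1\le M\le N/4$ and $\operatorname{Lip}(F-\Phi)\le\kappa$. For each $0<r\le1/2$ there are two unit $K$-spheres at Hausdorff distance $r$ whose images are at Hausdorff distance at most*
$$\kappa r\min\left\{1,\ C\sqrt{\frac{M+\log(N/r)}{N}}\right\}.$$
3. *(Smoothness) Suppose that $M<N$. If $F$ is $C^1$, then the ratio in Corollary 3.1 tends to zero along a sequence of pairs in one class $\mathcal C(\tau,V,R)$ whose distances tend to zero. If $F$ is $C^\infty$, then two distinct compact smooth $K$-dimensional submanifolds have the same image.*

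**Proof:** See Section 3.4.

### 3.2 Proof of Theorem 3.1

The idea is as follows. Suppose that $\mathcal M'$ departs from $\mathcal M$ by a small distance $r$. Because curvature is bounded, the discrepancy persists along a nearly straight segment of length about $\sqrt r$, which is much longer than $r$. We construct

$$F=\Phi+P+Z$$

so that the discrepancy is visible somewhere on this segment.

The map $P$ (Section 3.2.2) has small windows, on every segment, in which it is nearly affine with a slope of our choosing. We choose a slope that displays the discrepancy. A different part of $\mathcal M$ might still be mapped on top of the window and hide it. The random map $Z$ (Section 3.2.3) prevents this at half of the windows or more.

The required random events involve only segments and flat disks. These form finite-dimensional families, which is why a union bound can handle all manifolds at once. Section 3.2.4 assembles the argument.

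#### 3.2.1 Preliminaries

Put $k=K+1$. We may assume that $M=k$: otherwise we perturb only the first $k$ rows of $\Phi$, and note that discarding coordinates cannot increase a Hausdorff distance. By rescaling the target space, we may also assume that $\kappa=1+\epsilon/4$.

Set $H_0=10(N+\|\Phi\|/\kappa)$, so that any admissible $F$ has $\operatorname{Lip}(F)\le H_0$. We call a positive number *small* if it is at most $H_0^{-C}$ for a sufficiently large $C$. Any fixed positive power of a small number absorbs factors polynomial in $H_0$, and we use this without further comment. In the same way, when an $H$-regular set is present we take $H\ge H_0$ and work at scales below $H^{-C}$.

Fix $\sigma=1/(1000k^3)$. To a small scale $\eta$ we associate

$$d=\eta^{0.95},\qquad h=\eta^{0.55},\qquad m=\lceil\eta^{-1/(100k)}\rceil,\qquad \ell=\frac h{2m}\ge\eta^{0.56}. \tag{3}$$

#### 3.2.2 Windows with prescribed slopes

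We first need a short list of slopes that can display any $k$-dimensional subspace. For an integer $1\le s\le N$, let $\theta_s=1$ if $s=N$, and let $\theta_s=k^{-1}\sqrt{s/(2N)}$ otherwise.

**Lemma 3.1** *There is a family $\mathcal D_s$ of at most $N^k(17/\epsilon)^{k^2s}$ matrices, each of size $k\times N$ and norm at most $1$, with the following property. For every $k$-dimensional subspace $E\subset\mathbb R^N$, some $A\in\mathcal D_s$ satisfies*

$$|(\Phi+A)e|\ge(1-\epsilon/8)\,\theta_s|e|\qquad\text{for all }e\in E.$$

**Proof:** See Appendix A.

We call $z$ an *$(A,\eta)$-window* of a map $P$ if

$$|P(x)-P(z)-A(x-z)|\le\eta^{1.03}\qquad\text{whenever }|x-z|\le d. \tag{4}$$

**Lemma 3.2** *There is a map $P:\mathbb R^N\to\mathbb R^k$ with $\operatorname{Lip}(P)\le1+\epsilon/8$ that has the following property. For each small $\eta$ there is an integer $s(\eta)\ge\min\{N,c\log(1/\eta)\}$ with $\#\mathcal D_{s(\eta)}\le1/\eta$ such that, for every $A\in\mathcal D_{s(\eta)}$, every segment of length $\eta^{0.6}$ in $B(0,2/\eta)$ contains an $(A,\eta)$-window.*

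**Proof:** See Appendix B.

From now on, $P$ is fixed.

#### 3.2.3 Separating different parts of a manifold

Divide each unit cube of the lattice $\mathbb Z^N$ into $N!$ simplices according to the order of the coordinates. Let $\varphi_q$, $q\in\mathbb Z^N$, be the piecewise linear hat functions of this triangulation. They are nonnegative and sum to one, at most $N+1$ of them are nonzero at any point, and their supports have diameter at most $2\sqrt N$.

Let the vectors $U_{l,q}$ be independent and uniform in the unit ball of $\mathbb R^k$, and define

$$Z(x)=\frac{c_0}{N}\sum_{l\ge0}2^{-l(1+\sigma)}\sum_{q\in\mathbb Z^N}U_{l,q}\,\varphi_q(2^lx).$$

On each simplex, every partial derivative of $\sum_qU_{l,q}\varphi_q$ is a difference of two vertex values. This function is therefore $2\sqrt N$-Lipschitz. Summing over $l$, we can choose $c_0=c_0(K,\epsilon)$ so that, for every outcome,

$$\operatorname{Lip}(Z)\le\frac{\epsilon}{16k\sqrt N}\le\frac{\epsilon\,\theta_s}{8}\qquad\text{for all }s. \tag{5}$$

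Thus $F=\Phi+P+Z$ satisfies $\operatorname{Lip}(F-\Phi)\le\kappa$. The first effect of $Z$ is that few parts of a regular set can be mapped to the same place.

**Lemma 3.3** *With probability at least $3/4$, the following holds for every $H\ge H_0$, every $H$-regular set $X$, every $y\in\mathbb R^k$, and every $t\le H^{-C}$. The set $X\cap F^{-1}(B(y,t))$ is covered by at most $H^Ct^{-6k^2\sigma}$ balls of radius $t$ centered in $X$.*

**Proof:** See Appendix C.

Next we choose test points, independently of $Z$. For each small dyadic $\eta$, fix a net of segments of length $h$ starting in $B(0,1/\eta)$, such that every such segment is pointwise within $\eta^2$ of a member of the net. The net can be taken to have at most $\exp(CN\log(1/\eta))$ members.

Divide each net segment into $2m$ pieces of length $\ell$. A *comb* consists of one point from each odd-numbered piece, so it has $m$ points at mutual distances at least $\ell$. On each net segment we select the following combs:

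- the *regular comb*, formed by the initial points of those pieces;
- for each $A\in\mathcal D_{s(\eta)}$, one comb consisting of $(A,\eta)$-windows, which exists by (3) and Lemma 3.2.

The number of selected combs at scale $\eta$ is again at most $\exp(CN\log(1/\eta))$.

We call a point $z$ *ambiguous for $X$* at scale $\eta$ if some $x\in X$ satisfies $|x-z|\ge d$ and $|F(x)-F(z)|\le\eta$.

**Lemma 3.4** *With probability at least $1/2$, the following holds for every $H\ge H_0$, every $H$-regular set $X$, and every dyadic $\eta\le H^{-C}$. At most half of the points of each selected comb at scale $\eta$ are ambiguous for $X$.*

**Proof:** See Appendix D.

We fix an outcome of $Z$ for which this conclusion holds.

#### 3.2.4 Synthesis

Let $\mathcal M,\mathcal M'\in\mathcal C(\tau,V,R)$, and put

$$H=C\left(N+\|\Phi\|/\kappa+1/\tau+V+R\right),\qquad r=d_H(\mathcal M,\mathcal M'),\qquad \Delta=d_H(F(\mathcal M),F(\mathcal M')).$$

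We may assume that $r>0$ and, by symmetry, that $r=\operatorname{dist}(x_0,\mathcal M)$ for some $x_0\in\mathcal M'$. Let $\gamma$ be a unit speed geodesic of $\mathcal M'$ with $\gamma(0)=x_0$, and let $v=\gamma'(0)$. By Lemma 2.1,

$$|\gamma(t)-x_0-tv|\le Ht^2. \tag{6}$$

Choose $r_1=H^{-C}$ so that all estimates below hold for $\eta\le8r_1$ and $\omega$ is increasing on $[0,r_1]$. We take $r_0\le r_1^2/8$.

**Matching a test point.** Let $\eta\le8r_1$ be dyadic with $\Delta\le\eta/2$. Consider any selected comb on the net segment approximating $\{x_0+tv:0\le t\le h\}$. By Lemma 3.4, it contains a point $z$ that is not ambiguous for $\mathcal M$.

By (6), $z$ is within $\eta^2+Hh^2\le\eta^{1.04}$ of $\mathcal M'$. Hence some $x\in\mathcal M$ satisfies

$$|F(x)-F(z)|\le\Delta+H_0\eta^{1.04}\le\eta,\qquad\text{and therefore}\qquad|x-z|<d. \tag{7}$$

In particular, $r\le|x_0-x|\le h+\eta^2+d\le\sqrt\eta$.

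**Reduction to nearby manifolds.** If $\Delta>\kappa r_0$, then (2) holds. Otherwise, we apply the preceding step with a dyadic $\eta\in(r_1^2/2,r_1^2]$ and obtain $r\le r_1$. Since $\omega$ is increasing, it now suffices to prove that $\Delta\ge\kappa\omega(r)$.

We may assume that $\Delta\le\kappa r$. Choose a dyadic $\eta\in[4r,8r)$, so that $\Delta\le\eta/2$.

**Choosing the slope.** Let $p$ be the point of $\mathcal M$ nearest to $x_0$, and let $T$ be the tangent space of $\mathcal M$ at $p$. The vector $x_0-p$ has length $r$ and is orthogonal to $T$. Apply Lemma 3.1 to

$$E=T\oplus\mathbb R(x_0-p)$$

with $s=s(\eta)$, obtaining a matrix $A$. Let $z$ and $x$ be the points given by (7) for the comb of $(A,\eta)$-windows.

**The difference $z-x$ nearly lies in $E$.** Let $v^\perp$ be the component of $v$ orthogonal to $T$. The point $\gamma(\sqrt r)$ is within $r$ of some $p'\in\mathcal M$. Since $|p'-p|\le3\sqrt r$, we have $\operatorname{dist}(p',p+T)\le9Hr$. Together with (6), this gives

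$$\sqrt r\,|v^\perp|\le r+Hr+r+9Hr\le12Hr.$$

Consequently,

$$\operatorname{dist}(z,x_0+T)\le\eta^2+12Hh\sqrt r\le\eta^{1.04}.$$

Also $|x-p|\le2h$, so $\operatorname{dist}(x,p+T)\le4Hh^2\le\eta^{1.04}$. There is thus a vector $e\in(x_0-p)+T\subset E$ with

$$|z-x-e|\le2\eta^{1.04},\qquad|e|\ge r. \tag{8}$$

**Conclusion.** Write

$$F(z)-F(x)=(\Phi+A)(z-x)+\big[P(z)-P(x)-A(z-x)\big]+\big[Z(z)-Z(x)\big].$$

By (7), the window estimate (4) applies to $x$. Using also Lemma 3.1, (5), and (8), we obtain

$$|F(z)-F(x)|\ge(1-\epsilon/4)\,\theta_s|e|-\eta^{1.02}.$$

The first inequality in (7) now gives

$$\Delta\ge(1-\epsilon/4)\,\theta_sr-\eta^{1.01}\ge(1-\epsilon/2)\,\theta_sr\ge(1-\epsilon)\,\kappa\,\theta_sr.$$

If $s=N$, then $\theta_s=1$. Otherwise $s\ge c\log(1/r)$, so $\theta_s\ge c\sqrt{\log(1/r)/N}$. In both cases $\Delta\ge\kappa\omega(r)$, which proves Theorem 3.1. $\square$

### 3.3 Proof of Theorem 3.2

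For part 1, by taking countable unions we may replace $X$ by an $H$-regular compact set. By Fubini's theorem in coordinate charts, we may replace $X'$ by a compact unit speed $C^2$ arc $\gamma$. We enlarge $H$ so that $|\gamma|\le H$ and $|\gamma''|\le H$. It suffices to show that, for each $\delta>0$, the closed set

$$J=\{t:\ F(\gamma(t))=F(x)\text{ for some }x\in X\text{ with }|x-\gamma(t)|\ge\delta\}$$

has measure zero.

Fix an interior parameter $t_0$ and a sufficiently small dyadic $\eta$. For $t\in[t_0,t_0+2\ell]$, the points $\gamma(t+2i\ell)$, $0\le i<m$, are within $\eta^{1.04}$ of the corresponding points of a regular comb. Whenever $t+2i\ell\in J$, the corresponding comb point is ambiguous for $X$. By Lemma 3.4, this happens for at most $m/2$ indices.

Integrating over $t$ shows that $J\cap[t_0,t_0+h]$ has measure at most $h/2$. This holds for arbitrarily small values of $h$, so $J$ is null by the Lebesgue density theorem.

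For part 2, let $\pi,\pi'\in\mathcal P_K$, and let $X$ be the union of the countably many submanifolds carrying them. Let $G$ consist of the points of $X$ that share their image with no other point of $X$. The set $X\setminus G$ is $\sigma$-compact, and by part 1 it is null for both distributions.

The map $F$ is injective on $G$, which proves the last assertion. For a Borel set $S\subset G$, the set $F(S)$ is Borel by the Lusin–Souslin theorem, and $X\cap F^{-1}(F(S))=S$. If $\pi$ and $\pi'$ induce the same distribution of $F(x)$, it follows that $\pi(S)=\pi'(S)$. Hence $\pi=\pi'$. $\square$

### 3.4 Proof of Proposition 3.1

**Part 1.** Let $W$ be the row space of $\Phi$. By the contraction principle, $F$ maps each neighborhood of $0$ in $W$ onto a neighborhood of $F(0)$. Since $\dim W\le K$, a suitably flattened $K$-sphere $\mathcal M$ contains such a neighborhood. Adding a tiny disjoint $K$-sphere near $0$ does not change $F(\mathcal M)$.

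**Part 2.** Fix a unit $K$-sphere $\mathcal S$ centered at $0$. The subspace of $\ker\Phi$ orthogonal to $\mathcal S$ has dimension at least $N/2$. Let $v$ be a uniform random unit vector in it. The spheres $\mathcal S\pm rv/2$ are at Hausdorff distance $r$. Their images are at distance at most $\max_{x\in\mathcal S}|g(x,v)|$, where

$$g(x,v)=F(x+rv/2)-F(x-rv/2).$$

Since $\Phi v=0$, we have $|g|\le\kappa r$. Moreover, $g$ is $2\kappa$-Lipschitz in $x$, and it is odd and $\kappa r$-Lipschitz in $v$. For fixed $x$ and a fixed unit vector $\xi\in\mathbb R^M$, concentration on the sphere [17] gives

$$\mathbb P\{|\langle\xi,g(x,v)\rangle|>t\kappa r\}\le2e^{-cNt^2}.$$

The claim follows from a union bound over an $(r/\sqrt N)$-net of $\mathcal S$ and a $\frac12$-net of vectors $\xi$. There are at most $(3\sqrt N/r)^{K+1}5^M$ such pairs.

**Part 3.** Suppose that $F$ is $C^1$. Take a unit vector $v\in\ker DF(0)$ and a unit $K$-sphere that is centered at $v$ and passes through $0$. Let $0\le\psi\le1$ be a smooth function supported in $B(0,1)$ with $\psi(0)=1$. Deform the sphere by

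$$x\mapsto x+r\,\psi(x/\sqrt r)\,v.$$

As $r\to0$, these maps tend to the identity in $C^1$ and have bounded second derivatives. The deformed spheres therefore remain in one class $\mathcal C(\tau,V,R)$ [11, Theorem 4.19]. The sphere moves by Hausdorff distance $r$, while its image moves by at most $r\sup_{|x|\le2\sqrt r}|DF(x)v|=o(r)$.

If $F$ is $C^\infty$, apply the constant rank theorem near a point where its rank is maximal. Since $M<N$, this gives a nonzero, smooth, compactly supported vector field whose flow preserves $F$. Any sphere to which the field is not everywhere tangent is moved by the flow, while its image stays fixed. $\square$

### 3.5 Remarks

1. For $M=K+1\le N/4$, Theorem 3.1 and Proposition 3.1 determine the best possible ratio of Hausdorff distances at every scale $r\le r_0$, in any class containing the spheres above. Up to constants depending on $K$, it is $\kappa\min\{1,\sqrt{\log(1/r)/N}\}$. One map attains this order at all these scales.

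2. The exponentially small range in Corollary 3.1 is therefore unavoidable. If a contraction of order $N^{-1/2}$ is acceptable, as it is in (1), then the range is polynomial in all the parameters for fixed $K$.

3. The condition number, volume, and radius affect only the threshold $r_0$. They affect neither the map, nor the number of measurements, nor the modulus $\omega$.

4. The exponent in $r_0$ is large, and we have not tried to optimize it.

## 4 Stylized Applications

We close with two consequences for data acquired by a single fixed device.

### 4.1 Blind Compressed Sensing

Let $x=\Psi\alpha$, where $\Psi$ is an arbitrary unknown finite dictionary with nonzero columns. Suppose that $\alpha$ has between $1$ and $K$ nonzero entries, which have a joint density once the support is given. The distribution of $x$ then belongs to $\mathcal P_K$.

By Theorem 3.2, the distribution of the $K+1$ numbers $F(x)$ determines the distribution of $x$. It therefore determines the union of subspaces in use, and a decoder that recovers almost every signal exactly. The same $F$ works for every dictionary, whatever its size or coherence. Thus, at the level of identifiability, the restrictions on the basis in [12] are needed only because the measurements there are exactly linear.

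### 4.2 Manifold learning and stable signal recovery

Finitely many noisy measurements suffice to reconstruct a manifold in its original coordinates, together with all the measured signals.

**Corollary 4.1** *Let $\epsilon\le1/4$, and let the orthoprojector $\Phi$ satisfy (1) on $\mathcal M\in\mathcal C(\tau,V,R)$. Let $F$ be given by Theorem 3.1 with $\kappa=\epsilon\sqrt{M/N}$. Then $F$ satisfies (1) with $2\epsilon$ in place of $\epsilon$.*

*Suppose that every point of $\mathcal M$ is within $\nu$ of one of $x_1,\dots,x_n\in\mathcal M$, where $6\nu<\kappa\omega(r_0)$. Suppose that we observe $Y=\{y_i\}$ with $|y_i-F(x_i)|\le\nu$. Choose any $\widehat{\mathcal M}\in\mathcal C(\tau,V,R)$ with $d_H(F(\widehat{\mathcal M}),Y)\le3\nu$, and any $\widehat x_i\in\widehat{\mathcal M}$ with $|F(\widehat x_i)-y_i|\le3\nu$. Such choices exist, and*

$$d_H(\widehat{\mathcal M},\mathcal M)\le\frac{CN}{\sqrt M}\,\nu,\qquad\max_i|\widehat x_i-x_i|\le\frac{CN^{3/2}}{M}\,\nu.$$

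**Proof:** The first claim follows from the triangle inequality. Since $\operatorname{Lip}(F)\le2$, the manifold $\mathcal M$ is itself an admissible choice. Every admissible choice has $d_H(F(\widehat{\mathcal M}),F(\mathcal M))\le6\nu$. By (2), the distance $r=d_H(\widehat{\mathcal M},\mathcal M)$ is at most $C\sqrt N\nu/\kappa$.

Now choose $\widetilde x_i\in\mathcal M$ within $r$ of $\widehat x_i$. Then $|F(\widetilde x_i)-F(x_i)|\le2r+4\nu$. By the first claim, $|\widetilde x_i-x_i|\le2\sqrt{N/M}\,(2r+4\nu)$. $\square$

This decoder uses only $F$, the data, and the bounds $K,\tau,V,R,\nu$. It never sees an uncompressed signal. Whether these guarantees can be attained in polynomial time remains open.

## A Proof of Lemma 3.1

Partition the coordinates into $\lceil N/s\rceil$ blocks of size at most $s$. For each nonempty union $S$ of at most $k$ blocks, consider the $k\times N$ matrices of norm at most $1$ whose columns vanish outside $S$. Take an $(\epsilon/8)$-net of these matrices in operator norm. Let $\mathcal D_s$ be the union of the nets. The usual volume estimate gives the stated cardinality.

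Write $\Pi_S$ for the coordinate projection onto $S$. We claim that some such $S$ satisfies

$$|\Pi_Se|\ge\theta_s|e|\qquad\text{for all }e\in E.$$

This is immediate if $s=N$. Otherwise we use the maximal volume principle, as in [13]. Among unit vectors supported in a single block, choose $a_1,\dots,a_k$ whose projections onto $E$ span a parallelepiped of maximal volume. Let $S$ be the union of their blocks.

By Cramer's rule, the projection of any other such unit vector $a$ is a combination of these projections with coefficients in $[-1,1]$. Hence $|\langle a,e\rangle|\le k|\Pi_Se|$ for $e\in E$. Every block of $e$ therefore has norm at most $k|\Pi_Se|$. There are at most $2N/s$ blocks, which proves the claim.

Let $E'=\Pi_SE$. Write the linear map $\Pi_Se\mapsto\Phi e$ on $E'$ in polar form $OQ$, where $Q$ is positive semidefinite and $O:E'\to\mathbb R^k$ is an isometry. Let $A_0$ be the orthogonal projection onto $E'$ followed by $O$. For $e\in E$,

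$$|(\Phi+A_0)e|=|(Q+I)\Pi_Se|\ge|\Pi_Se|.$$

Replacing $A_0$ by a nearest member of the net for $S$ changes the left side by at most $(\epsilon/8)|\Pi_Se|$. $\square$

## B Proof of Lemma 3.2

**Scales.** Let $\lambda_1=H_0^{-C}$ with $C$ sufficiently large. For $j\ge1$, put

$$w_j=\lambda_j^{1.05},\qquad\rho_j=\lambda_j^{1.15},\qquad\mu_j=\rho_j\lambda_j^{1/(40k)},\qquad\lambda_{j+1}=\lambda_j^{1.2}.$$

Let $s_j=\min\{N,\lceil c\log(1/\lambda_j)\rceil\}$. By Lemma 3.1, we can choose $c$ so that $\#\mathcal D_{s_j}\le\lambda_j^{-0.01}$. Starting from $P_0=0$, we construct $P_j$ from $P_{j-1}$. Within one stage we omit the index $j$ on the scales.

**Zones.** Define

$$a(x)=\frac{\operatorname{dist}(x,\lambda\mathbb Z^N)^2}{\lambda\sqrt N}.$$

This function is $1$-Lipschitz. An open segment of length $\lambda$ crosses at most $N$ walls of the Voronoi cubes of $\lambda\mathbb Z^N$. It therefore has a subsegment of length $\lambda/(N+1)$ in one closed cube. On this subsegment the squared distance is a monic quadratic in arclength, so it varies by at least $\lambda^2/(4(N+1)^2)$. Thus $a$ varies by at least $\lambda/(16N^3)$ on every segment of length $\lambda$.

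Call $\{x:iw\le a(x)\le(i+1)w\}$ the $i$-th *zone*, and call $z$ a *midpoint* of this zone if $a(z)=(i+\frac12)w$. Every segment of length $\lambda$ contains midpoints of at least $\lambda^{-0.045}$ even zones, and of at least one odd zone.

**One stage.** Let $\chi$ be the piecewise linear function that equals $1$ on $[\frac14,\frac34]$ and vanishes outside $(0,1)$. Put $\chi_i(x)=\chi(a(x)/w-i)$, so that $\operatorname{Lip}(\chi_i)\le4/w$.

Choose a smooth function $\beta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\mu]$, vanishes on $[\rho,\infty)$, and satisfies $|t\beta'(t)|\le2/\log(\rho/\mu)$. Define

$$S(y)=\sum_{q\in3\rho\mathbb Z^k}\beta(|y-q|)\,(y-q),\qquad y\in\mathbb R^k.$$

Then $|S|\le\rho$. At each point, $DS$ is within $2/\log(\rho/\mu)$ of $tI$ for some $t\in[0,1]$.

For each even $i$, independently choose $A_i$ uniformly from $\mathcal D_{s_j}$ and $b_i$ uniformly from $[0,3\rho]^k$. Set

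$$P_j(x)=P_{j-1}(x)+\sum_{i\text{ even}}\chi_i(x)\,S\big(A_ix+b_i-P_{j-1}(x)\big).$$

**Lipschitz constant.** Let $L_j=\max\{1,\operatorname{Lip}(P_j)\}$. The summands above have disjoint supports. At almost every point, $DP_j$ is therefore a convex combination of $DP_{j-1}$ and one matrix $A_i$, plus an error of norm at most $4L_{j-1}/\log(\rho/\mu)+4\rho/w$. Hence

$$L_j\le L_{j-1}\left(1+\frac{160k}{1.2^{\,j-1}\log(1/\lambda_1)}+4\lambda_j^{0.1}\right).$$

For $\lambda_1$ small, the product of all these factors is at most $1+\epsilon/8$. The maps $P_j$ converge uniformly to a map $P$ with $\operatorname{Lip}(P)\le1+\epsilon/8$ and

$$|P-P_j|\le2\rho_{j+1}. \tag{9}$$

**Every segment meets every slope.** Condition on $P_{j-1}$. Fix a segment of length $\lambda$ and a matrix $A\in\mathcal D_{s_j}$. On the segment, choose midpoints $z_i$ of at least $\lambda^{-0.045}$ distinct even zones.

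Call $i$ a *hit* if $A_i=A$ and $Az_i+b_i-P_{j-1}(z_i)$ is within $\mu/2$ of some $q\in3\rho\mathbb Z^k$. These events are independent, and each has probability at least

$$c\,(\mu/\rho)^k/\#\mathcal D_{s_j}\ge\lambda^{0.04}.$$

The probability of no hit is thus at most $\exp(-\lambda^{-0.005})$. If $i$ is a hit, then, since $\operatorname{Lip}(A-P_{j-1})\le3$,

$$P_j(x)=Ax+b_i-q\qquad\text{on }B(z_i,\mu/6).$$

Take a union bound over $A$ and over a $(\mu/100)$-net of the segments of length $\lambda$ in $B(0,\lambda^{-2})$. There are at most $\exp(CN\log(1/\lambda))$ cases, so stage $j$ fails with probability at most $\lambda_j$. Since $\sum_j\lambda_j<1$, we can fix an outcome in which no stage fails.

**Finding a window.** Given a small $\eta$, let $j\ge1$ be the largest index with $w_{j+1}\ge4d$. Then $w_{j+2}<4\eta^{0.95}$, and hence

$$\eta\le\lambda_j=w_{j+2}^{1/1.512}\le\eta^{0.6},\qquad4\rho_{j+2}=4w_{j+2}^{1.15/1.05}\le\eta^{1.03}. \tag{10}$$

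Thus $s(\eta)=s_j$ satisfies the stated bounds.

Let $I\subset B(0,2/\eta)\subset B(0,\lambda_j^{-2})$ be a segment of length $\eta^{0.6}$, and let $A\in\mathcal D_{s_j}$. By the previous step, $I$ contains a point $z'$ such that $P_j$ is affine with slope $A$ on $B(z',\mu_j/10)$. Take a subsegment of $I$ of length $\lambda_{j+1}$ containing $z'$. It contains a midpoint $z$ of an odd zone of stage $j+1$.

The ball $B(z,d)$ lies in this odd zone, where $P_{j+1}=P_j$. It also lies in $B(z',\mu_j/10)$, because $\lambda_{j+1}+d\le2\lambda_{j+1}\le\mu_j/10$. Hence $P_{j+1}$ is affine with slope $A$ on $B(z,d)$. By (9) and (10), $z$ is an $(A,\eta)$-window of $P$. $\square$

## C Proof of Lemma 3.3

We begin with two tools that are also used in Appendix D.

**Private variables.** Fix $x\in\mathbb R^N$ and $0<D\le2$. Let $l$ be the least nonnegative integer with $2\sqrt N\,2^{-l}<D$, and choose $q$ with $\varphi_q(2^lx)\ge1/(N+1)$. The variable $U_{l,q}$ does not affect $F(y)$ when $|y-x|\ge D$. Its coefficient in $F(x)$ is at least $cD^{1+\sigma}/N^3$. Conditionally on all the other variables, the probability that $F(x)$ lies in a given ball of radius $H_0^2u$ is therefore at most

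$$H_0^C\,\big(u/D^{1+\sigma}\big)^k. \tag{11}$$

**Grids.** A *disk* is a ball in an affine $K$-plane. Let $u$ be small and dyadic, and let $u\le\varrho\le1$. Take $u$-nets of the centers in $B(0,1/u)$ and of the orthonormal $K$-frames, the latter in operator norm. In each resulting disk of radius $\varrho$, choose a maximal $u$-separated set. We call these sets *$(u,\varrho)$-grids*.

There are at most $\exp(CN\log(1/u))$ grids, each with at most $(3\varrho/u)^K$ points. Every disk of radius $\varrho$ centered in $B(0,1/u)$ lies within $3u$ of one grid.

A ball of radius $D\ge u$ contains at most $(3D/u)^K$ points of a grid $\Gamma$. Summing over dyadic shells and using $k=K+1$, we obtain, for every $z\in\mathbb R^N$ and $D\ge u$,

$$\sum_{x\in\Gamma,\ |x-z|\ge D}\left(\frac{u}{|x-z|^{1+\sigma}}\right)^k\le\frac{Cu}{D^{1+k\sigma}}. \tag{12}$$

**Flat disks.** Put $n=\lceil u^{-\sigma}\rceil$ and $D=u^{1-2k\sigma}$. Consider the event that some $(u,1)$-grid contains points $x_1,\dots,x_n$ at mutual distances at least $D$, with $|F(x_i)-F(x_1)|\le H_0^2u$ for all $i$.

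For a fixed tuple, let $D_i=\min_{j<i}|x_i-x_j|$. The private variable for $(x_i,D_i)$ does not affect $F(x_1),\dots,F(x_{i-1})$. Applying (11) for $i=n,n-1,\dots,2$ bounds the probability for this tuple by

$$\prod_{i=2}^nH_0^C\big(u/D_i^{1+\sigma}\big)^k.$$

Now sum over $x_n,x_{n-1},\dots,x_1$ in that order, applying (12) around each earlier point. For one grid, the result is at most

$$(3/u)^K\left(H_0^C\,n\,u/D^{1+k\sigma}\right)^{n-1}\le(3/u)^K\big(H_0^Cu^{\sigma}\big)^{n-1}\le(3/u)^Ke^{-(n-1)}.$$

After a union bound over the grids, the event has probability at most $u$. With probability at least $3/4$, it therefore occurs for no small dyadic $u$. We assume this from now on.

Let $u$ be any small number, and fix a unit disk centered in $B(0,1/(2u))$. Suppose that $Q$ is a $u$-separated set within $u/4$ of this disk, and that $F(Q)$ lies in a ball of radius $u$.

Round $u$ up to a dyadic number, define $n$ and $D$ for that number, and move the points of $Q$ to the corresponding grid. Since the event above does not occur, $Q$ has no $n$ points at mutual distances at least $2D$. Hence $Q$ is covered by $n$ balls of radius $2D$. The nearest points on the disk to the points of $Q$ are $(u/2)$-separated, so

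$$\#Q\le n\,(CD/u)^K\le u^{-2k^2\sigma}. \tag{13}$$

**Regular sets.** Let $\mathcal N(t)$ be the supremum over $y$ of the least number of balls of radius $t$, centered in $X$, that cover $X\cap F^{-1}(B(y,t))$. Let $t\le t_0:=H^{-C}$, and put $u=t^{3/2}$.

The set $X\cap F^{-1}(B(y,u))$ is covered by $\mathcal N(t)$ balls of radius $t$ centered in $X$. In each of these balls, $X$ lies within $Ht^2\le u/4$ of a disk. Applying (13) to a maximal $u$-separated subset in each ball gives $\mathcal N(u)\le\mathcal N(t)\,u^{-2k^2\sigma}$. Equivalently,

$$\mathcal N(u)\,u^{6k^2\sigma}\le\mathcal N(t)\,t^{6k^2\sigma}.$$

For $t\in[t_0^{3/2},t_0]$, Definition 2.2 gives $\mathcal N(t)\le H^C$. Iterating $t\mapsto t^{3/2}$ proves the lemma at all smaller scales. $\square$

## D Proof of Lemma 3.4

**One comb and one disk.** For a small dyadic $\eta$, put $n=\lceil\eta^{-\sigma}\rceil$. Consider the event that there are distinct points $z_1,\dots,z_n$ of one selected comb and points $x_1,\dots,x_n$ of one $(\eta,h)$-grid such that

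$$|x_i-z_i|\ge d/2,\qquad|x_i-z_j|\ge\ell/2\quad(i\ne j),\qquad|F(x_i)-F(z_i)|\le H_0^2\eta. \tag{14}$$

Fix points satisfying the first two conditions, and let $D_i=\min\{|x_i-z_i|,\ell/2\}$. The private variable for $(z_i,D_i)$ affects $F$ at none of the other listed points. By (11), the probability of (14) is at most $\prod_iH_0^C(\eta/D_i^{1+\sigma})^k$.

For fixed $z_i$, we sum over the choices of $x_i$, treating distances below and above $\ell/2$ separately. By (12) and (3),

$$\sum_{x_i}\left(\frac{\eta}{D_i^{1+\sigma}}\right)^k\le\frac{C\eta}{d^{1+k\sigma}}+\left(\frac{3h}{\eta}\right)^K\left(\frac{\eta}{(\ell/2)^{1+\sigma}}\right)^k\le C\eta^{0.05-k\sigma}+\frac{Cm^K\eta}{\ell^{1+k\sigma}}\le\eta^{0.04}.$$

There are at most $m$ choices for each $z_i$. For one comb and one grid, the probability is thus at most $(H_0^Cm\,\eta^{0.04})^n\le e^{-n}$.

There are at most $\exp(CN\log(1/\eta))$ pairs of combs and grids, so the event has probability at most $\eta$. With probability at least $1/2$, it occurs at no small dyadic scale and the conclusion of Lemma 3.3 also holds. We assume both.

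**One comb and a regular set.** Suppose that more than $m/2$ points of a selected comb are ambiguous for $X$. For each of them, choose a witness $x\in X$ as in the definition.

The images of the witnesses lie in a ball of radius $2H_0h$, which is covered by $(CH_0)^k$ balls of radius $h$. By Lemma 3.3, the witnesses lie in at most $H^C\eta^{-3.3k^2\sigma}$ balls of radius $h$ centered in $X$. Since

$$\sigma+3.3k^2\sigma\le\frac1{250k}<\frac1{100k},$$

one of these balls contains the witnesses of at least $3n$ comb points.

In this ball, $X$ lies within $Hh^2\le\eta$ of a disk of radius $h$. We may therefore move each of these witnesses by at most $4\eta$ to a point of a single $(\eta,h)$-grid. The first and third conditions in (14) then hold.

Draw an arrow from one of these comb points $z$ to another $z'$ if the moved witness of $z$ is at distance less than $\ell/2$ from $z'$. Comb points are $\ell$-separated, so at most one arrow leaves each point. Every subgraph then has a vertex of degree at most two, and the graph is $3$-colorable. Some color class contains $n$ points. These points satisfy all of (14), which is a contradiction. $\square$
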